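# Telescoping Provably Crosses the Density Chasm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sample complexity of telescoping density-ratio estimation (TRE). This method mixes samples from two distant distributions, trains a logistic classifier between consecutive mixtures, and adds up the logits. It was designed for the *density chasm*, the regime where a single classifier needs a number of samples exponential in the Kullback–Leibler divergence $D$. Whether it removes this exponential cost has remained open, because its classifiers are evaluated far from where they are trained. We show that it does for **every pair of Gaussians** in $\mathbb R^d$. With $n$ samples from each distribution and classifiers of degree $r\ge2$, the squared error of the log-ratio is $O((d+D)^{r+1}\Lambda^2/n)$ once $n$ exceeds a polynomial threshold, where $\Lambda\le D+2$ is a logarithmic measure of scale mismatch. We prove that the exponent $r+1$ is exact. For Gaussians that differ by a shift and have $D\ge d$, about $\sqrt D$ classifiers are necessary and sufficient. Finally, we prove a polynomial bound for a nonparametric class of non-Gaussian product distributions, which contains the known example where noise-contrastive estimation with Gaussian noise is exponentially inefficient.

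## 1 Introduction

Logistic regression between samples from two distributions $P$ and $Q$ estimates the log-ratio $\log(dP/dQ)$. This fact underlies noise-contrastive estimation (NCE; Gutmann & Hyvärinen, 2012) and many estimators of mutual information. Rhodes et al. (2020) observed that the approach breaks down when $P$ and $Q$ are easy to tell apart, and called this the *density chasm*. Their remedy, TRE, builds intermediate distributions from linear combinations of samples and estimates the ratios of neighbors. It works well in experiments and has led to several variants, including versions with a continuum of intermediate distributions (Choi et al., 2022; Yu et al., 2025).

The failure of a single classifier is well understood. Liu et al. (2022) show that the NCE loss is exponentially flat for two distant Gaussians. Lee et al. (2023) give a product distribution for which NCE is exponentially inefficient in the dimension, even when the Gaussian noise has the correct mean and covariance. They name methods such as TRE as likely remedies and leave their analysis open.

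The positive theory is more limited. Chehab et al. (2023) prove that annealing reduces the asymptotic error of a normalizing constant from exponential to polynomial. However, they assume known unnormalized densities and fresh samples from every intermediate distribution. Yu et al. (2025) bound the final error in terms of the error of a learned time derivative, which their analysis takes as given. To our knowledge, no finite-sample guarantee is known for TRE trained on samples from $P$ and $Q$ alone.

There is also a reason to doubt that such a guarantee exists. Srivastava et al. (2023) point out that each classifier is trained on two neighboring mixtures but evaluated on $P$, which may have exponentially small overlap with both. The recent survey of Chen et al. (2026, Section 4.3) raises the same concern, and notes that adding classifiers also adds fitted terms.

### 1.1 Our Contributions

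We analyze TRE with the linear-combination mixtures of Rhodes et al. (2020). The same $2n$ samples are reused by all classifiers. Let $D=\mathrm{KL}(P\|Q)$.

- In Section 3, we record two obstacles. With $K$ classifiers, TRE can need $\exp(\Omega(D/K^2))$ samples (Theorem 3.1). A correct model for the ratio alone does not remove the exponential cost for any estimator (Proposition 3.2).
- In Section 4, we prove that *TRE has polynomial sample complexity for every pair of Gaussians* (Theorem 4.1). The means and covariances are arbitrary and unknown. The error bound does not grow with the number of classifiers.
- In Section 5, we prove a matching lower bound of order $D^{r+1}/n$ for classifiers of degree $r$ (Theorem 5.1). Thus *each additional degree costs a factor of $D$*. This quantifies the shift identified by Srivastava et al. (2023).
- In Section 6, we prove a polynomial bound for smooth non-Gaussian product distributions (Theorem 6.1). In particular, *TRE overcomes the lower bound of Lee et al. (2023) with the same Gaussian noise*.

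## 2 Problem Setting and Notation

We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ in $\mathbb R^d$, and we want to estimate $h=\log(dP/dQ)$. We measure error under $P$. Since $D=\mathbb E_Ph$, this also controls the estimate $\mathbb E_P\hat h$ of the divergence.

**Waymarks.** Fix a grid $0=\theta_0<\dots<\theta_K=\pi/2$ with increments $\Delta_k=\theta_{k+1}-\theta_k$. For independent $X\sim P$ and $Y\sim Q$, let
$$Z_k=X\cos\theta_k+Y\sin\theta_k .$$
The law $P_k$ of $Z_k$ is called a *waymark*. We have $P_0=P$ and $P_K=Q$, so
$$h=\sum_{k=0}^{K-1}h_k,\qquad h_k=\log\frac{dP_k}{dP_{k+1}}.$$

**Pairing.** Fix weights $w_{ij}\ge0$ whose row and column sums all equal $1/n$, and write
$$\hat{\mathbb E}g=\sum_{i,j}w_{ij}\,g(X_i,Y_j).$$
This covers $n$ matched pairs as well as all $n^2$ pairs. Our results hold for every such choice.

**Bridges.** Let $l(z)=\log(1+e^{-z})$ and let $\mathcal F$ be a function class. The $k$th *bridge* $\hat h_k$ minimizes
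$$\hat L_k(f)=\hat{\mathbb E}\big[l(f(Z_k))+l(-f(Z_{k+1}))\big]$$
over $\mathcal F$. The TRE estimator is $\hat h=\sum_k\hat h_k$. For $K=1$, this is ordinary logistic regression. In Sections 3–5, $\mathcal F$ is the space of polynomials of degree at most $r$, where $r\ge2$, and there is no regularization.

**Comparison to the Setting of Chehab et al. (2023).** Their only unknown is a scalar, and each intermediate distribution supplies new data. Here the whole function $h$ is unknown, and the waymark samples are deterministic functions of the original data. Moreover, a scalar has the same value everywhere, so the evaluation shift does not arise in their setting.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|f\|_P$ for the $L^2(P)$ norm, and $\|W\|_q$ for the $L^q$ norm of a random variable. The standard Gaussian density is $\gamma$, and $\|f\|_\gamma$ is the corresponding $L^2$ norm. The sigmoid function is $s$. Positive constants $c,C$ may change from line to line. They depend only on $r$, except in Section 6 and Appendix D, where they depend only on the constant $B$ introduced there. The *shifted pair* is
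$$P=N(me_1,I),\qquad Q=N(0,I),\qquad D=m^2/2,\quad m>0.$$

## 3 A Few Classifiers Cannot Cross the Chasm

We first show that the number of bridges must grow with the divergence.

**Theorem 3.1.** *Consider the shifted pair and any grid with $K$ bridges. With probability at least $1-4n\exp(-D/(9K^2))$, the training data of some bridge are linearly separable, and its loss has no minimizer.*

*Proof Sketch.* Two consecutive waymarks have means at least $m/K$ apart, and no training point reaches their midpoint. This is the separability argument that Oh and Yun (2023) use for Gaussian classification. See Appendix A.1. ∎

A sample size polynomial in $D$ therefore requires $K=\Omega(\sqrt{D/\log D})$. One might hope to avoid this with a better estimator for the same model of the ratio. A standard two-point argument, in the spirit of McAllester and Stratos (2020), rules this out.

**Proposition 3.2.** *Let $(P,Q)$ be the shifted pair. There is another pair $(P',Q')$, also with an affine log-ratio, such that the following holds for every estimator. Under one of the two pairs, its $L^2(P)$ distance from the true log-ratio is at least $D/16-1$ with probability at least $(1-ne^{-D/8})/2$.*

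Any polynomial guarantee must therefore use information about $P$ and $Q$ beyond their ratio. In TRE, this information enters through the requirement that $\mathcal F$ also describe the *intermediate* ratios.

## 4 Telescoping Crosses the Chasm for Every Gaussian Pair

Each bridge solves an easy problem when the grid is fine. This leaves the main question:

> *Do bridges that are accurate on their own waymarks add up to an accurate estimate on $P$?*

Let $P=N(\mu_P,\Sigma_P)$ and $Q=N(\mu_Q,\Sigma_Q)$ have positive definite covariances. Define
$$S=\mathbb E|\Sigma_Q^{-1/2}X|^2+\mathbb E|\Sigma_Q^{-1/2}Y|^2,\qquad \sigma^2=\min\{1,\lambda_{\min}(\Sigma_Q^{-1}\Sigma_P)\},\qquad \Lambda=1+\log\frac1\sigma .$$
We always have $\Lambda\le D+2$. If $Q$ is centered, then $S\le3d+4D$. Otherwise, subtracting one extra draw from $Q$ from all the data gives $S\le 3d+4D+3\chi^2_d$, where $\chi_d^2$ is a chi-squared variable determined by that draw. These bounds are proved in Appendix B.1.

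We call a grid *fine* if
$$\eta_k:=\frac{3\sqrt S\,\Delta_k}{\sigma+\theta_k}\le c_0\qquad\text{for all }k,\tag{1}$$
where $c_0>0$ is a sufficiently small constant depending only on $r$. Spacing the numbers $\sigma+\theta_k$ geometrically gives a fine grid with $K=O(\sqrt S\Lambda)$. To construct a fine grid, it suffices to know an upper bound on $S$ and a lower bound on $\sigma$.

**Theorem 4.1.** *Let $P$ and $Q$ be any two nondegenerate Gaussians, let the grid be fine, and let $\delta\in(0,1)$. If $n\ge CKd^{3r}/\delta$, then with probability at least $1-\delta$ every bridge has a unique minimizer and*
$$\|\hat h-h\|_P^2\le\frac{C\,S^{r+1}\Lambda^2}{\delta n}.$$

*Proof Sketch.* Consecutive waymark samples come from the same pair $(X_i,Y_j)$, so their contributions to the gradient nearly cancel. As a result, the linearized error of bridge $k$ has covariance at most $C\eta_k^2I/n$ in an orthonormal basis for $P_k$.

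Evaluating this error under $P$ costs the trace of the Gram matrix of that basis under $P$. The trace is $O(S^r)$, however small the overlap between $P$ and $P_k$. Finally, $\sum_k\eta_k=O(\sqrt S\Lambda)$ for every fine grid. These facts give the following expansion, proved in Appendix B.2.

**Lemma 4.2.** *For a Gaussian pair and a fine grid, there is a mean-zero, polynomial-valued function $\psi(X,Y)$ with the following property. For each $\alpha\in(0,1/16]$, there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le CKd^{3r}/(\alpha^2n)$ on which every bridge has a unique minimizer and $\hat h-h=-\hat{\mathbb E}\psi+\rho$. Moreover,*
$$\mathbb E\|\hat{\mathbb E}\psi\|_P^2\le\frac{CS^{r+1}\Lambda^2}{n},\qquad \mathbb E\big[\|\rho\|_P^2\mathbf 1_{\mathcal E}\big]\le\frac{C\alpha^2S^{r+1}\Lambda^2}{n}.$$

The theorem follows by taking $\alpha=1/16$ and applying Markov's inequality. ∎

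With quadratic bridges, centered $Q$ and the geometric grid, error $\epsilon$ is reached with probability $0.99$ from
$$n=O\Big(\frac{(d+D)^3\Lambda^2}{\epsilon^2}+d^6\sqrt{d+D}\,\Lambda\Big)$$
samples. This is polynomial in $d$, $D$ and $1/\epsilon$, with no condition on the covariances.

**The Standard Benchmarks.** Rhodes et al. (2020) test TRE on two Gaussian problems. The first is the peaked ratio $P=N(0,\sigma^2)$, $Q=N(0,1)$ with small $\sigma$. Here $O(\log(1/\sigma))$ quadratic bridges give squared error $O(\log^2(1/\sigma)/n)$. The second is mutual information estimation with $d/2$ independent pairs of coordinates of fixed correlation. Here $O(\sqrt d)$ bridges give squared error $O(d^3/n)$.

**Why the Shift Costs Only a Polynomial Factor.** A polynomial is determined by its values on any Gaussian cloud, and every waymark is a mixture of such clouds. This part of the explanation holds for arbitrary data.

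**Proposition 4.3.** *Let $Q=N(0,I)$, and let $P$ have finite moments of order $2r$. For every $k$ and every polynomial $f$ of degree at most $r$,*
$$(\mathbb E_P|f|)^2\le C\,\mathbb E(d+|X|^2)^r\cdot\mathbb E_{P_k}f^2 .$$

Kalavasis et al. (2024) prove related transfer inequalities for polynomials using log-concavity.

## 5 Flexible Bridges Raise the Exponent

The true bridges between Gaussians are quadratic, so every degree $r\ge2$ gives a correctly specified model. Nevertheless, the bound in Theorem 4.1 deteriorates with $r$. The next theorem shows that the estimator itself does.

**Theorem 5.1.** *Consider the shifted pair with $D\ge\max\{d,C\}$, any fine grid, and $n\ge CKd^{3r}$. With probability at least $c$, every bridge has a unique minimizer and*
$$\|\hat h-h\|_P^2\ge(\mathbb E_P\hat h-D)^2\ge\frac{c\,D^{r+1}}n .$$

*Proof Sketch.* We compute $\psi$ to first order. Its mean under $P$ has a component of size $m^{r+1}$ along the Hermite polynomial of degree $r+1$ in the first coordinate of $Y$. All bridges contribute to this component with the same sign. See Appendix C. ∎

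For this pair, $S\le4D$ and $\Lambda=1$. Theorems 4.1 and 5.1 therefore agree up to constants, and the squared error of TRE has exact order $D^{r+1}/n$. Using all $n^2$ pairs does not change this order.

**Intuition on the Exponent.** A bridge between two nearby translates estimates the derivative of the log-density. Adding the bridges integrates this derivative, so bridges of degree $r$ implicitly fit a log-density of degree $r+1$. The top coefficient of that fit is sampling noise of size $n^{-1/2}$, and it is extrapolated over a distance of order $\sqrt D$. For quadratic bridges, the dominant error thus comes from the sample skewness.

## 6 Telescoping Also Helps for Non-Gaussian Data

For non-Gaussian data, the intermediate log-ratios are generally not polynomials. We now let $Q=N(0,I)$ and consider the following nonparametric class.

**Assumption A.** *The distribution $P$ is a product of positive $C^2$ densities $p_1,\dots,p_d$. For some $B\ge1$ and all $i$ and $x$,*
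$$p_i(x)\le B\gamma(x),\qquad |(\log p_i)'(x)|+|(\log p_i)''(x)|\le B(1+|x|)^B.$$

The hard instance of Lee et al. (2023) has $p_i(x)\propto\exp(-bx^4)$, with $b$ chosen to give unit variance. It satisfies Assumption A with an absolute constant $B$, and it has $D=\Theta(d)$.

We use the uniform grid $\theta_k=k\pi/(2K)$ and the additive class
$$\mathcal F=\Big\{z\mapsto\frac1d\sum_{i=1}^df_i(z_i)\ :\ f_i:\mathbb R\to[-1,1]\text{ is 1-Lipschitz}\Big\}.$$
Each bridge is then a finite convex program in the values of the $f_i$ at the data. We take any measurable choice of minimizer.

**Theorem 6.1.** *Suppose Assumption A holds, and let $A=(C\log(3dn))^C$ for a sufficiently large $C$. For every $K\ge dA$,*
$$\mathbb E\|\hat h-h\|_{L^1(P)}\le \frac{AK\sqrt d}{n^{1/4}}.$$
*In particular, with $K=\lceil dA\rceil$, the expected error is at most $\epsilon$ for $n=\tilde O(d^6/\epsilon^4)$.*

*Proof Sketch.* On a box that carries almost all the mass, every true bridge agrees with a member of $\mathcal F$. Standard arguments then bound the error of $\hat h_k$ under $P_k$. This error is additive, and its components are orthogonal under $P_k$, so we can move them to $P$ one coordinate at a time. The one-dimensional marginals overlap well even when the joint laws do not. Dong and Ma (2023) use a similar principle to study extrapolation of additive models. The full proof is in Appendix D. ∎

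The estimate includes the additive constant of $h$. Hence $\hat h+\log\gamma$ estimates the *normalized* log-density of $P$.

## 7 Conclusion

We proved that telescoping reduces the cost of the density chasm from exponential to polynomial for all Gaussian pairs, and for smooth product distributions against Gaussian noise. For shifted Gaussians, we determined the exact exponent of the divergence and, up to a logarithmic factor, the number of bridges required.

Both positive results use structured distributions and structured bridges. Proposition 3.2 shows that some assumption beyond the ratio is unavoidable, and Theorem 5.1 shows that flexibility in the bridges has a real cost. We have not optimized the threshold $Kd^{3r}$ or the rate in Theorem 6.1, and we do not claim that the factor $\Lambda^2$ is sharp. Guarantees for neural bridges and for dependent non-Gaussian data remain open.

## References

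- Chehab, O., Hyvärinen, A., and Risteski, A. Provable benefits of annealing for estimating normalizing constants: Importance sampling, noise-contrastive estimation, and beyond. *NeurIPS*, 2023.
- Chen, W., Zhuang, L., Wu, Y., and Zeng, D. Trajectory density ratios under weak support: A survey across the sciences. arXiv:2611.11985, 2026.
- Choi, K., Meng, C., Song, Y., and Ermon, S. Density ratio estimation via infinitesimal classification. *AISTATS*, 2022.
- Dong, K. and Ma, T. First steps toward understanding the extrapolation of nonlinear models to unseen domains. *ICLR*, 2023.
- Gutmann, M. U. and Hyvärinen, A. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR*, 13, 2012.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.
- Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
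- Kalavasis, A., Zadik, I., and Zampetakis, M. Transfer learning beyond bounded density ratios. arXiv:2403.11963, 2024.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Lee, H., Pabbaraju, C., Sevekari, A., and Risteski, A. Pitfalls of Gaussians as a noise distribution in NCE. *ICLR*, 2023.
- Liu, B., Rosenfeld, E., Ravikumar, P., and Risteski, A. Analyzing and improving the optimization landscape of noise-contrastive estimation. *ICLR*, 2022.
- McAllester, D. and Stratos, K. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.
- Oh, J. and Yun, C. Provable benefit of Mixup for finding optimal decision boundaries. *ICML*, 2023.
- Rhodes, B., Xu, K., and Gutmann, M. U. Telescoping density-ratio estimation. *NeurIPS*, 2020.
- Srivastava, A., Han, S., Xu, K., Rhodes, B., and Gutmann, M. U. Estimating the density ratio between distributions with high discrepancy using multinomial logistic regression. *TMLR*, 2023.
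- Yu, H., Klami, A., Hyvärinen, A., Korba, A., and Chehab, O. Density ratio estimation with conditional probability paths. *ICML*, 2025.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

The first coordinate of $Z_k$ has mean $m\cos\theta_k$. These means decrease from $m$ to $0$, so two consecutive ones differ by at least $m/K$.

With probability at least $1-4ne^{-m^2/(18K^2)}$, the first coordinates of all $2n$ samples lie within $m/(3K)$ of their means. Every mixed point then has first coordinate within $\sqrt2\,m/(3K)<m/(2K)$ of its mean. Hence an affine function strictly separates the two waymark samples. Scaling this function sends the loss to zero. Since the loss is always positive, it has no minimizer. ∎

### A.2 Proof of Proposition 3.2

Let $T=\{x:x_1<m/2\}$ and $a=P(T)=Q(T^c)\le\frac12e^{-D/4}$. Let $v$ equal $e^{D/8}$ on $T$ and $1$ elsewhere. Define probability measures by $dP'\propto v\,dP$ and $dQ'\propto v\,dQ$. Their log-ratio is $h+\kappa$, where
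$$\kappa=\log\frac{e^{D/8}(1-a)+a}{e^{D/8}a+1-a}\ge\frac D8-\log 3\ge \frac D8-2 .$$
Also, $\mathrm{TV}(P,P')\le e^{D/8}a$ and $\mathrm{TV}(Q,Q')\le a$. The two laws of the full dataset are therefore within $ne^{-D/8}$ in total variation. No function is at distance less than $D/16-1$ from both $h$ and $h+\kappa$. So the two failure probabilities sum to at least $1-ne^{-D/8}$. ∎

## B Proofs for Section 4

Invertible linear maps commute with mixing and preserve both log-ratios and polynomial degrees. We may therefore assume $\Sigma_Q=I$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma_P$. Then
$$S=d+\sum_i\lambda_i+|\mu_P|^2+|\mu_Q|^2.$$

### B.1 Bounds on $S$ and $\Lambda$

We have
$$2D=|\mu_P-\mu_Q|^2+\sum_i(\lambda_i-1-\log\lambda_i),$$
and every summand is nonnegative. Thus $2D\ge2\log(1/\sigma)-1$, which gives $\Lambda\le D+2$.

Next, $\lambda\le2(\lambda-1-\log\lambda)+2$ for all $\lambda>0$, and $|\mu_P|^2\le2|\mu_P-\mu_Q|^2+2|\mu_Q|^2$. Hence $S\le3d+4D+3|\mu_Q|^2$. After an independent draw from $Q$ is subtracted, $|\mu_Q|^2$ has the $\chi_d^2$ law. ∎

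### B.2 Proof of Lemma 4.2

**Step 1: Local Coordinates.** Fix $k$, and write $a=\cos\theta_k$ and $b=\sin\theta_k$. The waymark $P_k$ has mean $\mu_k=a\mu_P+b\mu_Q$ and covariance
$$\Sigma_k=a^2\Sigma_P+b^2I\succeq\max\{\sigma,b\}^2I\succeq\tfrac19(\sigma+\theta_k)^2I .$$
Let $u_k(z)=\Sigma_k^{-1/2}(z-\mu_k)$, and set
$$U=u_k(Z_k),\qquad U'=u_k(Z_{k+1}),\qquad V=U'-U.$$
Then $U\sim N(0,I)$. Since $|Z_{k+1}-Z_k|^2\le\Delta_k^2(|X|^2+|Y|^2)$, we have $\mathbb E|V|^2\le\eta_k^2$. So Lemma E.3 applies to $(U,V)$.

We write all functions for bridge $k$ in the coordinate $u_k$. Let $\Phi(u)\in\mathbb R^N$ list the orthonormal Hermite polynomials of degree at most $r$, where $N\le(2d)^r$. We identify a polynomial with its coefficient vector, so that $|f|=\|f\|_\gamma$. By Lemma E.3, $h_k$ is a polynomial of degree at most two with $\|h_k\|_\gamma\le C\eta_k$.

**Step 2: Gradient and Hessian at the True Bridge.** The gradient of $\hat L_k$ at $h_k$ is $G_k=\hat{\mathbb E}g_k$, where
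$$g_k=s(h_k(U'))\Phi(U')-s(-h_k(U))\Phi(U).$$
If $p$ and $p'$ are the densities of $U$ and $U'$, both terms have expectation $\int\Phi\,pp'/(p+p')$. Hence $\mathbb Eg_k=0$. For a unit vector $f$,
$$\langle g_k,f\rangle=\tfrac12\big(f(U')-f(U)\big)+\big(s(h_k(U'))-\tfrac12\big)f(U')+\big(s(h_k(U))-\tfrac12\big)f(U).\tag{2}$$
We have $|s(x)-\frac12|\le|x|/4$. Hölder's inequality and Lemma E.3 give the first bound below, and Lemma E.1 then gives the second:
$$\|\langle g_k,f\rangle\|_4\le C\eta_k,\qquad \mathbb E\,G_kG_k^\top\preceq\frac{C\eta_k^2}nI.\tag{3}$$

Let $\hat H_k$ be the Hessian of $\hat L_k$ at $h_k$, and let $H_k=\mathbb E\hat H_k$. Since $|s'(x)-\frac14|\le|x|$, Lemma E.3 gives
$$\langle f,H_kf\rangle=\mathbb E\big[s'(h_k(U))f(U)^2+s'(h_k(U'))f(U')^2\big]=\tfrac12+O(\eta_k)$$
uniformly over unit $f$. For small $c_0$, it follows that
$$\|H_k-\tfrac12I\|_{\rm op}\le C\eta_k\le\tfrac14.\tag{4}$$

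**Step 3: Linearization of One Bridge.** Put $\beta=\alpha/\sqrt N$, and write $\bar{\mathbb E}F=\hat{\mathbb E}[F(U)+F(U')]$. For a large constant $C_1$, consider the following three events:

1. $\|\hat H_k-H_k\|_{\rm op}\le\beta$.
2. $\bar{\mathbb E}f^2\le C_1$ and $\bar{\mathbb E}f^4\le C_1N$ for every unit $f$.
3. $|G_k|\le\beta/(16C_1\sqrt N)$.

By Lemma E.3 and Minkowski's inequality, $|\Phi(U)|^2$ and $|\Phi(U')|^2$ have $L^4$ norm at most $CN$. Lemma E.1 then gives $\mathbb E\|\hat H_k-H_k\|_F^2\le CN^2/n$. So the first event fails with probability at most $CN^3/(\alpha^2n)$.

In the same way, the tensors $\bar{\mathbb E}\Phi^{\otimes2}$ and $\bar{\mathbb E}\Phi^{\otimes4}$ have mean squared Frobenius deviations at most $CN^2/n$ and $CN^4/n$. Except with probability $CN^2/n$, these deviations are at most $1$ and $N$, respectively. The population moments of a unit $f$ are bounded by $C$, so the second event then holds.

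By (3), the third event fails with probability at most $CN^3/(\alpha^2n)$. Let $\mathcal E$ be the intersection of these events over all $k$. A union bound gives the stated bound on $\mathbb P(\mathcal E^c)$.

Now work on $\mathcal E$. Let $e$ be a polynomial with $\|e\|_\gamma\le16|G_k|$, and let $f$ be a unit vector. Since $|s''|\le1$, Cauchy–Schwarz gives
$$\big|\langle f,(\nabla^2\hat L_k(h_k+e)-\hat H_k)f\rangle\big|\le(\bar{\mathbb E}e^2)^{1/2}(\bar{\mathbb E}f^4)^{1/2}\le C_1\sqrt N\,\|e\|_\gamma\le\beta .$$
Throughout this ball, the Hessian is therefore within $2\beta$ of $H_k$ and is at least $I/8$. If $G_k\ne0$, then on the boundary of the ball
$$\langle\nabla\hat L_k(h_k+e),e\rangle\ge\tfrac18\|e\|_\gamma^2-|G_k|\,\|e\|_\gamma>0 .$$
By convexity, $\hat L_k$ has a unique global minimizer, and it lies in the ball. If $G_k=0$, the unique minimizer is $h_k$.

The first-order condition reads $G_k+\bar H(\hat h_k-h_k)=0$, where $\bar H$ is an average of Hessians in the ball. Hence
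$$\hat h_k-h_k=-H_k^{-1}G_k+\rho_k,\qquad \|\rho_k\|_\gamma\le128\beta|G_k|.$$
By (3) and the choice of $\beta$,
$$\mathbb E\big[\|\rho_k\|_\gamma^2\mathbf 1_{\mathcal E}\big]\le C\alpha^2\eta_k^2/n.\tag{5}$$

**Step 4: Evaluation Under $P$.** Let $M_k=\mathbb E[\Phi(u_k(X))\Phi(u_k(X))^\top]$, so that $\|f\|_P^2=\langle f,M_kf\rangle$. Since $1-a\le b$ and $\Sigma_k\succeq b^2I$,
$$\mathbb E|u_k(X)|^2=\sum_i\frac{\lambda_i}{a^2\lambda_i+b^2}+\big|\Sigma_k^{-1/2}((1-a)\mu_P-b\mu_Q)\big|^2\le\sum_i\max\{1,\lambda_i\}+(|\mu_P|+|\mu_Q|)^2\le2S .$$
The vector $u_k(X)$ is Gaussian, so $\mathbb E|u_k(X)|^{2r}\le CS^r$. Lemma E.2 now gives $\operatorname{tr}M_k\le CS^r$. Combining this with (3), (4) and (5),
$$\mathbb E\|H_k^{-1}G_k\|_P^2\le\frac{CS^r\eta_k^2}n,\qquad\mathbb E\big[\|\rho_k\|_P^2\mathbf 1_{\mathcal E}\big]\le\frac{C\alpha^2S^r\eta_k^2}n .\tag{6}$$

**Step 5: Summation.** We have $x\le2\log(1+x)$ on $[0,1]$. Applying this to $x=\Delta_k/(\sigma+\theta_k)$ gives
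$$\sum_k\eta_k\le6\sqrt S\,\log\frac{\sigma+\pi/2}{\sigma}\le6\sqrt S\,\Lambda.\tag{7}$$
Set $\psi=\sum_kH_k^{-1}g_k$ and $\rho=\sum_k\rho_k$, viewing each summand as a polynomial in the original variable. The lemma follows from (6), (7) and Minkowski's inequality. No independence between bridges is used. ∎

### B.3 Proof of Proposition 4.3

The case $k=0$ is immediate. Otherwise, let $a=\cos\theta_k$ and $b=\sin\theta_k$, and fix $x$. The polynomial $y\mapsto f(ax+by)$ takes the value $f(x)$ at $y=(1-a)x/b$, and this point has norm at most $|x|$. Expanding in the Hermite basis and using Lemma E.2,
$$f(x)^2\le C(d+|x|^2)^r\,\mathbb Ef(ax+bY)^2.$$
Take square roots, integrate over $P$, and apply Cauchy–Schwarz. ∎

## C Proof for Section 5

We prove Theorem 5.1, using the notation of Appendix B.2. Here $\sigma=1$, $\Sigma_k=I$ and $m^2\le S\le2m^2$. By (1) and (7),
$$m\Delta_k\le\eta_k,\qquad\sum_k\eta_k\le9m,\qquad\sum_k\eta_k^2\le9c_0m.$$
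Write $m+\xi$ and $\zeta$ for the first coordinates of $X$ and $Y$. The first coordinate of $U$ at bridge $k$ is $W_k=\xi\cos\theta_k+\zeta\sin\theta_k$. Put
$$t_k=m(\cos\theta_k-\cos\theta_{k+1})\in[0,\eta_k],\qquad\tau_k=m(1-\cos\theta_k).$$
For random variables, $O(\cdot)$ below denotes a bound in $L^2$. Its constant does not depend on $c_0$.

**Step 1: The Influence of One Bridge.** Under $P$, we have $u_k(X)\sim N(\tau_ke_1,I)$. By (10) in Appendix E, $\mathbb E_Pf=\langle\Psi_k,f\rangle$ for every polynomial $f$ of degree at most $r$, where
$$\Psi_k(u)=\sum_{j=0}^r\frac{\tau_k^j}{j!}\mathrm{He}_j(u_1),\qquad\|\Psi_k\|_\gamma\le Cm^r .$$
The mean of the polynomial $\hat{\mathbb E}\psi$ under $P$ is therefore $J=\hat{\mathbb E}\chi$, where
$$\chi=\sum_k\langle H_k^{-1}\Psi_k,g_k\rangle.$$

In local coordinates, $h_k(u)=t_ku_1+t_k^2/2$, and the first coordinate of $V$ is $-t_k+O(\Delta_k)$. Let $f$ be a unit polynomial depending only on $u_1$. Taylor's theorem and Lemma E.3 give
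$$f(U')-f(U)=-t_kf'(W_k)+O(\eta_k^2+\Delta_k).$$
Since $|s(x)-\frac12-\frac x4|\le x^2$, each of the last two terms of (2) equals $\frac14t_kW_kf(W_k)+O(\eta_k^2)$. Thus
$$\langle g_k,f\rangle=\tfrac12t_k\big(W_kf(W_k)-f'(W_k)\big)+O(\eta_k^2+\Delta_k).$$
By (3) and (4), replacing $H_k^{-1}$ with $2I$ changes $\langle H_k^{-1}\Psi_k,g_k\rangle$ by $O(m^r\eta_k^2)$. The Hermite recurrence in (10) now gives
$$\chi=\sum_kt_k\sum_{j=0}^r\frac{\tau_k^j}{j!}\mathrm{He}_{j+1}(W_k)+O(c_0m^{r+1}+m^r).$$

**Step 2: The Top Component Does Not Cancel.** The correlation between $W_k$ and $\zeta$ is $\sin\theta_k$. By (10),
$$\mathbb E[\chi\,\mathrm{He}_{r+1}(\zeta)]=(r+1)\sum_kt_k\tau_k^r\sin^{r+1}\theta_k+O(c_0m^{r+1}+m^r).$$
Every term of the sum is nonnegative. For small $c_0$, some grid point lies in $[\pi/4,\pi/3]$, so the $t_k$ with $\theta_k\ge\pi/4$ add up to at least $m/2$. For these $k$, we have $\tau_k\ge m/4$ and $\sin\theta_k\ge1/2$. Taking $c_0$ small and $m$ large, we obtain
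$$\mathbb E[\chi\,\mathrm{He}_{r+1}(\zeta)]\ge cm^{r+1}.$$

**Step 3: From Variance to Probability.** Let $\zeta_j$ be the first coordinate of $Y_j$, and let $T=\sum_j\mathrm{He}_{r+1}(\zeta_j)$. By independence,
$$\mathbb E[JT]=\mathbb E[\chi\,\mathrm{He}_{r+1}(\zeta)],\qquad\mathbb ET^2=n(r+1)!.$$
Cauchy–Schwarz gives $\mathbb EJ^2\ge cm^{2r+2}/n$. By (3) and (4), $\|\chi\|_4\le Cm^{r+1}$, so Lemma E.1 gives $\mathbb EJ^4\le Cm^{4r+4}/n^2$. By the Paley–Zygmund inequality, there are constants $c_1,c_2>0$ with
$$\mathbb P\big(|J|\ge c_1m^{r+1}/\sqrt n\big)\ge c_2 .$$

Choose the constant $\alpha$ in Lemma 4.2 so small that
$$\mathbb P\Big(\mathcal E\cap\Big\{\|\rho\|_P>\frac{c_1m^{r+1}}{2\sqrt n}\Big\}\Big)\le \frac{c_2}3.$$
Then choose the constant in the condition on $n$ so large that $\mathbb P(\mathcal E^c)\le c_2/3$. With probability at least $c_2/3$, the event $\mathcal E$ holds and
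$$|\mathbb E_P\hat h-D|\ge|J|-\|\rho\|_P\ge\frac{c_1m^{r+1}}{2\sqrt n}.$$
Since $m^2=2D$, this proves the theorem. ∎

## D Proofs for Section 6

### D.1 One-Dimensional Waymarks

**Lemma D.1.** *Let $p$ be one of the marginals in Assumption A, and let $p_\theta$ be the corresponding marginal density of $X\cos\theta+Y\sin\theta$. Then $p_\theta\le B\gamma$. Moreover, for $R\ge1$ there is a number $M=CR^C\ge1$ such that, for all $|z|\le R$ and $\theta\in[0,\pi/2]$,*
$$\frac{p(z)^2}{p_\theta(z)}\le M,\qquad|\partial_\theta\log p_\theta(z)|\le M,\qquad|\partial_z\partial_\theta\log p_\theta(z)|\le M.$$

*Proof.* Since $p\le B\gamma$, half the mass of $p$ lies in an interval $[-C,C]$. So $p\ge c$ at some point of this interval. The derivative bound then gives
$$|\log p(x)|\le C(1+|x|)^{B+1}.\tag{8}$$
Put $x=z\cos\theta-w\sin\theta$ and $y=z\sin\theta+w\cos\theta$. This change of variables is a rotation, so
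$$p_\theta(z)=\int e^{F}\,dw,\qquad F=\log p(x)+\log\gamma(y),\qquad e^F\le B\gamma(z)\gamma(w).$$
In particular, $p_\theta\le B\gamma$. The derivatives $\partial_wF$, $\partial_zF$, $\partial_\theta F$ and $\partial_z\partial_\theta F$ are bounded in absolute value by $C(1+|z|+|w|)^{B+2}$. This also justifies differentiating under the integral.

At $w_0=-z\tan(\theta/2)$, we have $x=z$ and $|y|\le|z|$. Hence $e^F\ge p(z)\gamma(z)\ge p(z)^2/B$ at this point. On $[w_0,w_0+1]$, we have $|\partial_wF|\le CR^C$. Integrating over this interval gives $p_\theta(z)\ge p(z)^2/(CR^C)$, which is the first bound.

Together with (8), this shows that the probability density $w\mapsto e^F/p_\theta(z)$ is at most $e^{CR^C}\gamma(w)$. Its tail beyond $|w|=t$ is thus at most $\min\{1,2e^{CR^C-t^2/2}\}$, so its moments up to order $2B+4$ are at most $CR^C$. Under this density,
$$\partial_\theta\log p_\theta=\mathbb E\,\partial_\theta F,\qquad\partial_z\partial_\theta\log p_\theta=\mathbb E\,\partial_z\partial_\theta F+\mathrm{Cov}(\partial_zF,\partial_\theta F).$$
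The other two bounds follow. ∎

### D.2 Proof of Theorem 6.1

Let $R=\sqrt{2\log(2Bdn)}$ and $\Omega=[-R,R]^d$, and take $M$ from Lemma D.1. Every waymark satisfies $P_k(\Omega^c)\le1/n$. We choose the constant in $A$ so that $A\ge2M$.

**Step 1: Approximation.** The waymarks are product measures, so $h_k(z)=\sum_ih_{k,i}(z_i)$. Since $\Delta_k\le1/(dM)$, Lemma D.1 gives $|h_{k,i}|\le1/d$ and $|h_{k,i}'|\le1/d$ on $[-R,R]$. Extend each component continuously by constants outside this interval. The result is a function $\tilde h_k\in\mathcal F$ that equals $h_k$ on $\Omega$.

**Step 2: Error on the Waymark.** Let $L_k=\mathbb E\hat L_k$. We claim that
$$\mathbb E\sup_{f\in\mathcal F}|\hat L_k(f)-L_k(f)|\le C/\sqrt n.\tag{9}$$
By Lemma E.1, it suffices to treat matched pairs. The loss $l$ is 1-Lipschitz. By symmetrization and contraction (Ledoux & Talagrand, 1991), the left side is at most a constant times the largest Rademacher complexity of the univariate class under a marginal of $P_k$ or $P_{k+1}$.

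Every function in that class has the form
$$f(z)=f(0)+\int f'(t)\big(\mathbf 1_{0<t<z}-\mathbf 1_{z<t<0}\big)\,dt,\qquad |f(0)|\le1,\quad|f'|\le1.$$
For a variable $W$ with density at most $B\gamma$, the Rademacher complexity is therefore at most
$$\frac1{\sqrt n}\Big(1+\int\sqrt{\mathbb P(|W|>|t|)}\,dt\Big)\le\frac C{\sqrt n}.$$
This proves (9), and hence $\mathbb E[L_k(\hat h_k)-L_k(\tilde h_k)]\le C/\sqrt n$.

On $\Omega$, the function $\tilde h_k=h_k$ minimizes the integrand of $L_k$ pointwise. All functions in $\mathcal F$ take values in $[-1,1]$, where $l''\ge1/6$. Thus, for $f\in\mathcal F$,
$$L_k(f)-L_k(\tilde h_k)\ge\frac1{12}\int_\Omega(f-\tilde h_k)^2\,dP_k-\frac4n .$$
The integral of $(f-\tilde h_k)^2$ over $\Omega^c$ is at most $4/n$. So the error $e_k=\hat h_k-\tilde h_k$ satisfies $\mathbb E\|e_k\|_{P_k}^2\le C/\sqrt n$.

**Step 3: Evaluation Under $P$.** Write $e_k=a_k+\sum_ie_{k,i}(z_i)$, where $a_k$ is a constant and each $e_{k,i}$ is centered under $P_k$. By independence of the coordinates,
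$$\|e_k\|_{P_k}^2=a_k^2+\sum_i\|e_{k,i}\|_{P_k}^2.$$
Cauchy–Schwarz and the first bound of Lemma D.1 give $\int_{-R}^R|e_{k,i}|\,p_i\le\sqrt{2RM}\,\|e_{k,i}\|_{P_k}$. A second application of Cauchy–Schwarz yields
$$\int_\Omega|e_k|\,dP\le\sqrt{1+2dRM}\;\|e_k\|_{P_k}.$$
Summing over $k$,
$$\mathbb E\int_\Omega|\hat h-h|\,dP\le CK\sqrt{dRM}\,n^{-1/4}.$$
Finally, $|\hat h|\le K$, and (8) gives $\|h\|_P\le Cd$. The contribution of $\Omega^c$ is therefore at most $K/n+Cd/\sqrt n\le CK/\sqrt n$. Enlarging the constant in $A$ completes the proof. ∎

## E Technical Lemmas

### E.1 Dependent Pairs

The following lemma is a form of Hoeffding's (1963) averaging argument. Oh and Yun (2023) similarly split mixed pairs into independent batches.

**Lemma E.1.** *For every nonnegative convex function $F$,*
$$\mathbb EF(\hat{\mathbb E}g)\le\mathbb EF\Big(\frac1n\sum_ig(X_i,Y_i)\Big).$$
*In particular, if $g$ has mean zero, then $\mathbb E|\hat{\mathbb E}g|^2\le\mathbb E|g|^2/n$. If $g$ is also scalar, then $\mathbb E(\hat{\mathbb E}g)^4\le3\,\mathbb Eg^4/n^2$.*

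*Proof.* The matrix $(nw_{ij})$ is doubly stochastic. By Birkhoff's theorem, $\hat{\mathbb E}g$ is a convex combination of the averages $\frac1n\sum_ig(X_i,Y_{\pi(i)})$ over permutations $\pi$. Each of these is an average of $n$ i.i.d. terms. Apply Jensen's inequality, and then expand the second and fourth moments. ∎

### E.2 Gaussian Polynomials

We use the following standard facts (Janson, 1997). If $f$ has degree at most $j$ and $U\sim N(0,I)$, then
$$\|f(U)\|_q\le(q-1)^{j/2}\|f\|_\gamma\quad(q\ge2),\qquad\sum_i\|\partial_if\|_\gamma^2\le j\|f\|_\gamma^2 .$$
The first inequality is Gaussian hypercontractivity. If $W$ and $W'$ are jointly Gaussian standard normals with correlation $\varrho$, the monic Hermite polynomials satisfy
$$\mathrm{He}_{j+1}(x)=x\,\mathrm{He}_j(x)-\mathrm{He}_j'(x),\qquad\mathbb E\,\mathrm{He}_j(W+\tau)=\tau^j,\qquad\mathbb E[\mathrm{He}_i(W)\mathrm{He}_j(W')]=\mathbf 1_{i=j}\,j!\,\varrho^j.\tag{10}$$

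**Lemma E.2.** *For all $u\in\mathbb R^d$, we have $|\Phi(u)|^2\le C(d+|u|^2)^r$.*

*Proof.* The square of the basis polynomial with multi-index $\nu$ is at most $C\prod_i(1+u_i^2)^{\nu_i}$, because it has at most $r$ nonconstant factors. The sum of these products over multi-indices of total degree $j$ is at most $(d+|u|^2)^j$. Sum over $j\le r$. ∎

**Lemma E.3.** *Let $(U,V)$ be jointly Gaussian, with $U\sim N(0,I)$ and $\mathbb E|V|^2\le\eta^2$, where $\eta$ is below a small absolute constant. Then the log-ratio $h$ of the law of $U$ to that of $U+V$ has degree at most two and satisfies $\|h\|_\gamma\le C\eta$. Moreover, for every polynomial $f$ of degree at most $j$, every $q\ge2$ and every $t\in[0,1]$,*
$$\|f(U+tV)\|_q\le C_{j,q}\|f\|_\gamma,\qquad\|f(U+V)-f(U)\|_q\le C_{j,q}\,\eta\,\|f\|_\gamma .$$
*The constants do not depend on the dimension.*

*Proof.* Write $U+tV\sim N(v,\Gamma)$. We have $|v|\le\eta$. Bessel's inequality gives $\|\mathrm{Cov}(U,V)\|_F\le\eta$, and also $\|\mathrm{Cov}(V)\|_F\le\eta^2$. Hence $\|\Gamma-I\|_F\le3\eta$.

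Let $h^{(t)}$ be the log-ratio of $N(0,I)$ to $N(v,\Gamma)$. Its mean and variance under $\gamma$ are
$$\tfrac12\big(\operatorname{tr}\Gamma^{-1}-d+\log\det\Gamma+v^\top\Gamma^{-1}v\big)\qquad\text{and}\qquad\tfrac12\|\Gamma^{-1}-I\|_F^2+|\Gamma^{-1}v|^2 .$$
Both are $O(\eta^2)$, so $\|h^{(t)}\|_\gamma\le C\eta$. For small $\eta$, hypercontractivity gives
$$\mathbb Ee^{2|h^{(t)}(U)|}\le1+\sum_{i\ge1}\frac{(Ci\eta)^i}{i!}\le2.$$
Therefore,
$$\mathbb E|f(U+tV)|^q=\mathbb E\big[|f(U)|^qe^{-h^{(t)}(U)}\big]\le\sqrt2\,\|f(U)\|_{2q}^q .$$
Hypercontractivity now gives the first inequality.

Apply this inequality to each $\partial_if$ and use Minkowski's inequality. This shows that $|\nabla f(U+tV)|$ has $L^{2q}$ norm at most $C_{j,q}\|f\|_\gamma$. Likewise, $|V|$ has $L^{2q}$ norm at most $C_q\eta$. The second inequality follows from
$$f(U+V)-f(U)=\int_0^1\nabla f(U+tV)^\top V\,dt$$
and Hölder's inequality. ∎
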